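# SETTLE OR CYCLE? A SHARP CONFIDENCE THRESHOLD FOR ERROR-DRIVEN RELEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to improve worst-group performance is to refit a classifier repeatedly, giving more weight to the regions where it errs. The relearning step of GEAR does this with two different losses: it fits cross-entropy but accumulates soft errors. We ask whether this loop converges. For linear heads in a compact convex set, the worst-case answer depends only on the ratio $\kappa$ between the upper and lower bounds on observed-label probabilities. If $\kappa\le 17+12\sqrt2\approx33.97$, the loop converges to a unique equilibrium for any number of features, classes, and regions. For every larger $\kappa$, it can cycle forever. The same constant marks the transition from polynomial-time computation of an equilibrium to PPAD-hardness. We obtain the exact threshold for every power of the accumulated errors. Without a confidence bound, ridge-penalized logistic regression can approximate any continuous positive map from region weights to region errors, up to scale. With an unrestricted predictor, the loop converges whenever every region has positive error.

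## 1 INTRODUCTION

A classifier with high average accuracy can fail on a small group of examples. Many remedies alternate between fitting a model and moving weight toward the groups on which it performs poorly. GEAR (Anonymous, 2027) applies this idea without group annotations. It divides each class into two regions, fits a classifier by weighted cross-entropy, and measures each region's *soft error*, the mean probability assigned to incorrect labels. A region's next weight is proportional to one plus its accumulated soft error. GEAR's analysis fixes the number of rounds, so it does not say whether these weights approach a limit.

Existing guarantees do not settle this question. The analyses of GroupDRO and minimax group fairness update weights with the loss that the learner minimizes (Sagawa et al., 2020; Diana et al., 2021). Cotter et al. (2019) allow two different losses, but use a different update and guarantee the performance of a mixture of iterates. Weights that grow as a power of accumulated errors go back to the arcing rules of Breiman (1998), and the weights of AdaBoost can cycle (Rudin et al., 2004). Those works concern weak learners with hard errors.

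The closest results come from performative prediction, where a model changes the distribution on which it is retrained. Perdomo et al. (2020) prove convergence under a contraction condition. Anagnostides et al. (2026) show that finding a stable model becomes PPAD-hard just beyond that condition, and we follow them in looking for a computational transition. Neither result decides our question. Their hardness result can choose how the distribution responds to the model, whereas GEAR fixes that rule. Contraction, in turn, can fail for every $\kappa>1$.

GEAR's mismatch looks harmless, because an example's soft error is an increasing function of its cross-entropy. Averaging over a region breaks this relation. Increasing a region's weight can lower its cross-entropy while raising its soft error, which attracts still more weight. We determine exactly how large a confidence range this feedback can tolerate.

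This paper makes three contributions:

- We prove a sharp threshold for global convergence of constrained head relearning, for every power of the accumulated errors. We also give a convergence condition that covers GEAR's penalized objective.
- We show that the threshold is computational as well. Below it, logarithmically many refits find an approximate equilibrium. Above it, the problem is PPAD-hard at constant accuracy.
- We describe what happens without a confidence bound. Linear heads can follow arbitrary weight dynamics, whereas unrestricted predictors converge at rate $O(1/u)$ after $u$ rounds.

Section 2 defines the loop. Section 3 states the threshold results, and Section 4 removes the confidence bound. Section 5 discusses limitations. All proofs are in the appendices.

## 2 THE RELEARNING LOOP

**Model and training objective.** There are $K$ fixed regions. Region $R$ is a finitely supported distribution of labeled feature vectors, with expectation $\mathbb E_R$. A linear softmax head $w$ gives each example an observed-label probability $p_w$ and a margin $M_w=\log\{p_w/(1-p_w)\}$. The cross-entropy and soft error of the example are $\ell(M_w)$ and $\phi(M_w)$, where

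$$\ell(m)=\log(1+e^{-m}),\qquad \phi(m)=-\ell'(m)=\frac1{1+e^m}.$$

The margin is the observed-label score minus the log-sum-exp of the other scores, so it is concave in $w$. Our constructions use binary heads without intercept. For these, $M_w=w^\top T$, where $T$ is the feature vector multiplied by its label in $\{-1,+1\}$. Any signed feature $T$ can be given either label, so each region can be placed within one class.

### 2.1 Step 1: Fit a head.

Given shares $q$ in the probability simplex $\Delta_K$, define

$$w(q)\in\arg\min_{w\in\mathcal W}\Big\{\sum_R q_R\,\mathbb E_R\ell(M_w)+\Omega(w)\Big\},\qquad e_R(q)=\mathbb E_R\phi(M_{w(q)}).\tag{1}$$

The set $\mathcal W$ is closed and convex, and $\Omega$ is a finite convex penalty. We assume that $\mathcal W$ is compact or that $\Omega$ is strongly convex. For positive shares, the fitted probabilities are unique, because cross-entropy is strictly convex in score differences. They are continuous in $q$ by the maximum theorem.

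We call an instance *constrained* if $\Omega=0$ and $\mathcal W$ is compact. A ball around the initial head $w_0$ is one example. GEAR's head relearning uses the penalized counterpart, $\Omega(w)=\lambda\|w-w_0\|^2$.

### 2.2 Step 2: Update the shares.

For an exponent $\gamma>0$ and a positive vector $x$, put $q_R(x)=x_R^\gamma/\sum_{R'}x_{R'}^\gamma$ and $F(x)=e(q(x))$. The loop is

$$S^{(0)}=\mathbf 1,\qquad S^{(u+1)}=S^{(u)}+F(S^{(u)}),\qquad q^{(u)}=q(S^{(u)}).\tag{2}$$

GEAR uses $\gamma=1$. An *equilibrium* is a positive vector with $F(x)=x$. A *$\delta$-equilibrium* satisfies $\|F(x)-x\|_\infty\le\delta$.

We use two forms of this recursion. Since $F$ is unchanged by rescaling its argument, the averages $x^{(u)}=S^{(u)}/(u+1)$ satisfy

$$x^{(u+1)}=x^{(u)}+\frac{F(x^{(u)})-x^{(u)}}{u+2}.\tag{3}$$

The normalized totals $\bar S^{(u)}=S^{(u)}/\|S^{(u)}\|_1$ satisfy

$$\bar S^{(u+1)}=(1-\eta_u)\bar S^{(u)}+\eta_u\frac{e(q^{(u)})}{\|e(q^{(u)})\|_1},\qquad \eta_u=\frac{\|e(q^{(u)})\|_1}{\|S^{(u+1)}\|_1}.\tag{4}$$

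**Confidence range.** An instance has confidence range $[p_-,p_+]\subset(0,1)$ if every fit with positive shares gives every example an observed-label probability in this interval. We write $\kappa=p_+/p_-$.

## 3 WHEN RELEARNING SETTLES AND WHEN IT CYCLES

Raising an example's margin by $dM$ lowers its cross-entropy by $(1-p)\,dM$ and its soft error by $p(1-p)\,dM$. The fit and the feedback therefore value the same change differently, by the factor $p$. The ratio $\kappa$ bounds how much this factor varies across examples. Its critical value is

$$\kappa_\gamma=\left(\frac{\sqrt{1+\gamma}+1}{\sqrt{1+\gamma}-1}\right)^2,\qquad \kappa_1=17+12\sqrt2.\tag{5}$$

**Theorem 3.1 (Sharp threshold for convergence).** *Fix $\gamma>0$ and $0<p_-\le p_+<1$. Consider constrained instances with confidence range $[p_-,p_+]$.*

*(a) If $\kappa\le\kappa_\gamma$, every instance has a unique equilibrium $x^*$, and $x^{(u)}\to x^*$. The shares and fitted probabilities also converge.*

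*(b) If $\kappa>\kappa_\gamma$, then for every $K\ge3$ there is an instance on which neither the shares nor the heads converge. It has two classes, three features, and $2K+1$ weighted examples, and $\mathcal W$ is a Euclidean ball.*

Part (a) needs no assumption on dimension, conditioning, or model specification. If all margins lie in $[-m,m]$, then $\kappa=e^m$, and the condition becomes

$$\gamma\,\sinh^2(m/4)\le1.\tag{6}$$

A one-sided bound also suffices: the loop converges if no observed-label probability falls below $1/\kappa_\gamma$. By part (b), neither condition can be relaxed.

Table 1: **Critical values, rounded.** The row $\gamma=1$ is GEAR's update.

| $\gamma$ | Probability ratio $\kappa_\gamma$ | Margin bound $\log\kappa_\gamma$ | Probability floor $1/\kappa_\gamma$ |
|---|---|---|---|
| 1/2 | 97.99 | 4.585 | 1.02% |
| **1** | **33.97** | **3.525** | **2.94%** |
| 2 | 13.93 | 2.634 | 7.18% |
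| 4 | 6.85 | 1.925 | 14.59% |

The exponent trades robustness against stability. At any equilibrium, Hölder's inequality gives $\max_R e_R\le K^{1/(1+\gamma)}\sum_Rq_Re_R$. A larger exponent thus ties the worst region more closely to the weighted error, but $\kappa_\gamma\to1$ as $\gamma\to\infty$. The trade-off is caused by the mismatch. With cross-entropy feedback, equilibrium heads would minimize the convex objective $\sum_R(\mathbb E_R\ell)^{1+\gamma}$ of Li et al. (2020).

One might hope to avoid the cycles by finding the equilibrium with a different algorithm. The next result shows that this is hard beyond the same threshold.

**Theorem 3.2 (Sharp threshold for computation).** *Fix a rational $\gamma>0$ and $0<p_-\le p_+<1$. Consider constrained instances with confidence range $[p_-,p_+]$.*

*(a) If $\kappa<\kappa_\gamma$, there is $\alpha\in(0,1)$ such that the iteration $x\leftarrow(1-\alpha)x+\alpha F(x)$, started at $\mathbf 1$, reaches a $\delta$-equilibrium in $O(1+\log(K/\delta))$ refits, for every $\delta\in(0,1)$. The constants depend only on $\gamma,p_-,p_+$. For rational binary data and a rational box $\mathcal W$, the total time is polynomial in the input size and $\log(1/\delta)$.*

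*(b) If $\kappa>\kappa_\gamma$, there is a constant $\delta>0$ for which finding a $\delta$-equilibrium is PPAD-hard. This holds for rational binary data, a box $\mathcal W$, and four weighted examples per region, each with at most three nonzero features.*

A fixed penalty adds another source of feedback, because normalizing the shares changes the strength of the data relative to the penalty. The same constant then gives a condition on the spread of the margins.

**Proposition 3.3 (Penalized heads).** *Let $\gamma=1$, and allow any $\mathcal W$ and $\Omega$ as in Section 2.1. Suppose that all fitted margins lie in an interval of length at most $\log\kappa_1=4\log(1+\sqrt2)$. Then the equilibrium is unique, and the shares converge to its shares. Over this class of instances, the length cannot be increased.*

Appendix A proves the positive results. Appendix B gives the cycle and the reduction.

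## 4 RELEARNING WITHOUT A CONFIDENCE BOUND

GEAR can refit only the head, or it can also relearn the representation. We consider both cases with $\gamma=1$. For the head, convexity of the fit places no restriction on the shape of the error response.

**Theorem 4.1 (Every error response occurs).** *Let $g:\Delta_K\to(0,\infty)^K$ be continuous, and let $\delta,\lambda>0$. For every sufficiently small $\varepsilon>0$, there is a finite binary data set with $2K+1$ features such that*

$$\sup_{q\in\Delta_K}\big\|e(q)/\varepsilon-g(q)\big\|_\infty\le\delta.$$

*Here $\mathcal W=\mathbb R^{2K+1}$ and $\Omega(w)=\lambda\|w-w_0\|^2$. The anchor $w_0$ can be zero or an unpenalized fit with equal shares.*

This is an analogue of the Sonnenschein–Mantel–Debreu theorem for excess demand (Debreu, 1974), with shares in place of prices. The common scale $\varepsilon$ cancels from the direction of the update in Eq. (4).

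**Corollary 4.2 (Arbitrary dynamics).** *Let $g:\Delta_K\to\Delta_K$ be Lipschitz with positive coordinates, and let $t_0,\delta>0$. Assign round $u$ the duration $\eta_u$. There is an instance as in Theorem 4.1 on which $\sum_u\eta_u=\infty$ and, over every stretch of duration at most $t_0$, the shares stay within $\delta$ of the solution of $\dot q=g(q)-q$ with the same starting point. For every $K\ge3$, some such instance has nonconvergent shares.*

After a constant slowdown, every Lipschitz vector field on a compact subset of the simplex's interior has this form. Four regions, the number GEAR uses for a binary task, therefore suffice to follow a copy of any three-dimensional Lipschitz flow on a bounded set for any prescribed time. Andrade et al. (2021) prove a universality result for learning in matrix games, where the payoffs can be designed freely. Here only the data can be chosen.

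To model representation relearning, we let the fit range over all predictors. Let $R(X,y)$ be the region of the input–label pair $(X,y)$. Let $\mu_y(X)$ be the density of this pair under its region's fitting distribution, including any fixed within-region weights. The cross-entropy minimizer is

$$p_q(y\mid X)=\frac{q_{R(X,y)}\,\mu_y(X)}{\sum_{y'}q_{R(X,y')}\,\mu_{y'}(X)}.\tag{7}$$

Soft errors may be measured under any validation distribution on which the denominator is positive.

**Proposition 4.3 (Unrestricted predictors settle).** *Use the fit in Eq. (7), and suppose that $c=\min_RF_R(\mathbf 1)>0$. Then there is a unique equilibrium $x^*$, and for all $u$ and $R$,*

$$u+1\le S_R^{(u)}/x_R^*\le u+1/c.$$

*In particular, $q^{(u)}=q(x^*)+O(1/u)$.*

Under Eq. (7), raising one region's weight cannot lower another region's error. This is the gross-substitutes property that Arrow et al. (1959) use to prove stability of price adjustment. A linear head can violate it because different inputs share parameters. Appendix C proves the results of this section.

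## 5 DISCUSSION

For constrained linear heads, one constant governs both the convergence of GEAR's update and the complexity of its equilibria. Equation (6) also gives a design rule: with margins bounded by $m$, the largest exponent that is always stable is $1/\sinh^2(m/4)$.

Our results are worst-case and asymptotic, and we report no experiments. They do not show that cycles occur on GEAR's benchmarks, where head relearning stops after eight fits. We treat the regions as given, and our constructions do not standardize features. Section 3 measures errors on the fitting distributions. If each validation distribution instead has a density in $[\rho_-,\rho_+]$ relative to its fitting distribution, Theorem 3.1(a) holds under $\kappa\rho_+/\rho_-\le\kappa_\gamma$. This covers mild within-region weighting, but not in general the strength used in GEAR's experiments. For penalized heads, we have not determined the exact threshold for each separate interval $[p_-,p_+]$. The complexity at exactly $\kappa=\kappa_\gamma$ also remains open.

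## REFERENCES

Ioannis Anagnostides, Rohan Chauhan, Ioannis Panageas, Tuomas Sandholm, and Jingming Yan. On the computational complexity of performative prediction. *arXiv:2601.20180*, 2026.

Gabriel P. Andrade, Rafael Frongillo, and Georgios Piliouras. Learning in matrix games can be arbitrarily complex. In *COLT*, 2021.

Anonymous. Suppress or relearn? Feature geometry for robustness to spurious correlations. Under review at *ICLR*, 2027.

Kenneth J. Arrow, H. D. Block, and Leonid Hurwicz. On the stability of the competitive equilibrium, II. *Econometrica*, 27, 1959.

Leo Breiman. Arcing classifiers. *Annals of Statistics*, 26, 1998.

Andrew Cotter, Heinrich Jiang, and Karthik Sridharan. Two-player games for efficient non-convex constrained optimization. In *ALT*, 2019.

Gerard Debreu. Excess demand functions. *Journal of Mathematical Economics*, 1, 1974.

Argyrios Deligkas, John Fearnley, Alexandros Hollender, and Themistoklis Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*, 2022. arXiv:2209.15149.

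Emily Diana, Wesley Gill, Michael Kearns, Krishnaram Kenthapadi, and Aaron Roth. Minimax group fairness: Algorithms and experiments. In *AIES*, 2021.

Tian Li, Maziar Sanjabi, Ahmad Beirami, and Virginia Smith. Fair resource allocation in federated learning. In *ICLR*, 2020.

Philip M. Long and Rocco A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

Juan C. Perdomo, Tijana Zrnic, Celestine Mendler-Dünner, and Moritz Hardt. Performative prediction. In *ICML*, 2020.

Cynthia Rudin, Ingrid Daubechies, and Robert E. Schapire. The dynamics of AdaBoost: Cyclic behavior and convergence of margins. *Journal of Machine Learning Research*, 5, 2004.

Shiori Sagawa, Pang Wei Koh, Tatsunori B. Hashimoto, and Percy Liang. Distributionally robust neural networks for group shifts: On the importance of regularization for worst-case generalization. In *ICLR*, 2020.

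Herbert Scarf. Some examples of global instability of the competitive equilibrium. *International Economic Review*, 1, 1960.

## A PROOFS BELOW THE THRESHOLD

### A.1 Common setup and preliminary results

The threshold comes from a scalar inequality. Define

$$I(t)=\int_0^1e^{st}\,ds=\frac{e^t-1}{t},\qquad \psi(a)=a\,\frac{I(\gamma a)}{I(a)},\qquad b_\pm=\frac{(\sqrt{1+\gamma}\pm1)^2}{\gamma^2}.$$

Then $b_+/b_-=\kappa_\gamma$. For $\gamma=1$, we have $\psi(a)=a$.

**Lemma A.1.** *For $b\in[b_-,b_+]$ and real $a,z$,*

$$D_b(a,z):=b\,z\,(e^{z+\gamma a}-1)-\psi(a)(e^z-e^a)>0\quad\text{unless }a=z=0.$$

*If $b$ ranges over a compact subset of $(b_-,b_+)$ and $(a,z)$ over a bounded set, then $D_b(a,z)\ge c(a^2+z^2)$ for some $c>0$.*

*Proof.* Put $U=bz(z+\gamma a)$ and $V=a(z-a)$. The quadratic form

$$U-V=a^2+(b\gamma-1)az+bz^2$$

is nonnegative exactly when $(b\gamma-1)^2\le4b$, that is, when $b\in[b_-,b_+]$. It is positive definite for interior $b$.

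If $a=0$, the first claim is immediate. Otherwise, let $\Gamma(z)=I(z+\gamma a)/I(z-a)$. Using $I(a)=e^aI(-a)$, we obtain

$$D_b(a,z)=I(z-a)\,\{U\Gamma(z)-V\Gamma(0)\}.$$

The function $\log I$ is the cumulant generating function of a uniform variable, so it is strictly convex. Hence $\Gamma(z)-\Gamma(0)$ has the sign of $az$. There are three cases.

- If $z/a>1$, then $U\ge V>0$ and $\Gamma(z)>\Gamma(0)$.
- If $-\gamma<z/a<0$, then $V\le U<0$ and $\Gamma(z)<\Gamma(0)$.
- Otherwise $U\ge0\ge V$, and they are not both zero.

Each case gives $D_b>0$. Near the origin, $D_b=U-V+O(|a|^3+|z|^3)$. Positive definiteness there and compactness elsewhere give the second claim. □

We next compare two fits. Let $x,x^*$ be positive vectors. Let $w$ minimize $\sum_Rx_R^\gamma\mathbb E_R\ell+\Omega$ over $\mathcal W$, and let $w^*$ minimize the same objective for $x^*$. Write $M,M^*$ for their margins on an example and $\phi,\phi^*$ for their soft errors. Set $a_R=\log(x_R/x_R^*)$ and $z=\log(\phi/\phi^*)$.

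**Lemma A.2.** *Suppose both heads have observed-label probabilities in $[p_-,p_+]$. Let $\theta$ be a function of the region and example with values in $[\theta_-,\theta_+]\subset(0,\infty)$, where $\kappa\theta_+/\theta_-\le\kappa_\gamma$. Then, for example-dependent values $b\in[b_-,b_+]$,*

$$\sum_R(x_R^*)^\gamma\psi(a_R)\,\mathbb E_R\big[\theta(\phi-e^{a_R}\phi^*)\big]\le-\sum_R(x_R^*)^\gamma\,\mathbb E_R\big[\theta\phi^*D_b(a_R,z)\big].\tag{8}$$

*The right side is negative if $x\ne x^*$. If $\kappa\theta_+/\theta_-<\kappa_\gamma$, the values $b$ can be kept in a compact subset of $(b_-,b_+)$ depending only on $\gamma,p_\pm,\theta_\pm$.*

*Proof.* Optimality of $w$ along the segment to $w^*$, together with convexity of $\Omega$, gives

$$-\sum_Rx_R^\gamma\,\mathbb E_R\big[\phi\,\nabla M_w^\top(w^*-w)\big]+\Omega(w^*)-\Omega(w)\ge0.$$

Concavity of the margin gives $\nabla M_w^\top(w^*-w)\ge M^*-M$. Substitute this bound, exchange the two fits, and add the resulting inequalities:

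$$\sum_R\mathbb E_R\big[\{x_R^\gamma\phi-(x_R^*)^\gamma\phi^*\}(M-M^*)\big]\ge0.$$

Since $(\log\phi)'=-(1-\phi)$, the mean value theorem gives $z=-\bar p\,(M-M^*)$ for some $\bar p\in[p_-,p_+]$. Therefore

$$\sum_R(x_R^*)^\gamma\,\mathbb E_R\big[\phi^*z(e^{z+\gamma a_R}-1)/\bar p\big]\le0.\tag{9}$$

The product $\theta\bar p$ varies by a factor of at most $\kappa\theta_+/\theta_-$. We can thus choose one constant $k>0$ such that $b=k/(\theta\bar p)$ always lies in the required interval. By the definition of $D_b$,

$$\theta\,\psi(a_R)(e^z-e^{a_R})=k\,z(e^{z+\gamma a_R}-1)/\bar p-\theta D_b(a_R,z).$$

Multiply by $(x_R^*)^\gamma\phi^*$, take expectations, sum over regions, and apply Eq. (9). □

### A.2 Proof of Theorem 3.1(a)

**Step 1: construct a Lyapunov function.** The continuous map $F$ sends $\mathcal B=[1-p_+,1]^K$ into itself, so it has a fixed point $x^*$. All iterates $x^{(u)}$ and all equilibria lie in $\mathcal B$. Define

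$$\Phi(x)=\sum_R(x_R^*)^\gamma\int_{x_R^*}^{x_R}\psi\big(\log(t/x_R^*)\big)\,dt,\qquad W(x)=-\nabla\Phi(x)^\top\{F(x)-x\}.$$

The ratio $\psi(a)/a$ is smooth and positive. On $\mathcal B$, the function $\Phi$ therefore lies between positive multiples of $\|x-x^*\|_2^2$, and its diagonal Hessian is bounded. These constants depend only on $\gamma$ and $p_+$.

Because $\Omega=0$, normalizing the weights does not change the fit, and Lemma A.2 applies with $\theta=1$. We have $\mathbb E_R\phi=F_R(x)$ and $e^{a_R}\mathbb E_R\phi^*=x_R$, so the left side of Eq. (8) is $-W(x)$. Hence $W(x)>0$ for $x\ne x^*$. In particular, the equilibrium is unique.

**Step 2: pass to the discrete loop.** Equation (3) and Taylor's theorem give

$$\Phi(x^{(u+1)})\le\Phi(x^{(u)})-\frac{W(x^{(u)})}{u+2}+\frac{CK}{(u+2)^2}.$$

The last term is summable and $\Phi\ge0$. Thus $\Phi(x^{(u)})$ converges and $\sum_uW(x^{(u)})/(u+2)<\infty$. Along a subsequence, $W(x^{(u)})\to0$, which forces $x^{(u)}\to x^*$ along that subsequence by compactness. The limit of $\Phi(x^{(u)})$ is therefore zero, and the whole sequence converges. Continuity gives convergence of the shares and probabilities. □

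For the extension in Section 5, take $\theta$ to be the validation-to-fitting density ratio. Then $F_R(x)=\mathbb E_R[\theta\phi]$, and both steps are unchanged.

### A.3 Proof of Theorem 3.2(a)

Here $c$ and $C$ denote positive constants depending only on $\gamma,p_\pm$. On $\mathcal B$, the variables $a_R$ and $z$ are bounded, and $(x_R^*)^\gamma\phi^*$ is bounded below. Also, $|x_R-x_R^*|\le|a_R|$ and $|F_R(x)-x_R^*|\le\mathbb E_R|z|$. The strict versions of Lemmas A.1 and A.2 give

$$W(x)\ge c\,\big\{\|x-x^*\|_2^2+\|F(x)-x^*\|_2^2\big\}.$$

Consequently, $\Phi\le CW$ and $\|F(x)-x\|_2^2\le CW(x)$. For a small constant $\alpha$, Taylor's theorem yields

$$0\le\Phi\big(x+\alpha\{F(x)-x\}\big)\le\Phi(x)-\tfrac\alpha2W(x)\le(1-c)\Phi(x).$$

This also shows that $W\le2\Phi/\alpha$, so $\|F(x)-x\|_2^2\le C\Phi(x)$. Since $\Phi(\mathbf 1)\le CK$, the bound on refits follows.

Exact fits are unnecessary. An error $\delta'$ in each coordinate of $F$, followed by clipping to $\mathcal B$, changes $\Phi$ by at most $CK\delta'$. It suffices to take $\delta'=c\delta^2/K$. For binary heads, the Bregman divergence of $\ell$ is a binary Kullback–Leibler divergence. First-order optimality, Pinsker's inequality, and Jensen's inequality show that a feasible head with objective gap $\epsilon$ has errors $\tilde e$ satisfying

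$$2\sum_Rq_R(\tilde e_R-e_R)^2\le\epsilon.$$

Since $q_R\ge c/K$, a gap polynomial in $\delta/K$ is enough. The ellipsoid method attains it over a rational box in time polynomial in the input size and $\log(1/\epsilon)$. □

### A.4 Proof of Proposition 3.3

Let $p_\pm$ correspond to the endpoints of the margin interval, and put $\kappa'=(1-p_-)/(1-p_+)$. The hypothesis says that $\kappa\kappa'\le\kappa_1$. The compact convex set

$$\mathcal Q=\{q\in\Delta_K:\ q_R\le\kappa'q_{R'}\text{ for all }R,R'\}$$

contains the uniform shares and every normalized error vector. By Eq. (4), it contains all iterates. Brouwer's theorem gives $q^*\in\mathcal Q$ with $e(q^*)=\|e(q^*)\|_1q^*$, and then $e(q^*)$ is an equilibrium.

Use $\Phi(q)=\sum_R\{q_R-q_R^*-q_R^*a_R\}$, where $a_R=\log(q_R/q_R^*)$. Since $\nabla\Phi(q)^\top q=0$, we may replace $\|e(q)\|_1$ by $\|e(q^*)\|_1$ in the following product:

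$$\nabla\Phi(q)^\top\big\{e(q)-\|e(q)\|_1q\big\}=\sum_R(1-e^{-a_R})\big\{e_R(q)-e^{a_R}e_R(q^*)\big\}.\tag{10}$$

Now write

$$1-e^{-a_R}=q_R^*\,a_R\,\theta_R,\qquad \theta_R=\int_0^1(q_R^*)^{t-1}q_R^{-t}\,dt.$$

Because $q,q^*\in\mathcal Q$, we have $\theta_R\le\kappa'\theta_{R'}$ for all $R,R'$. Lemma A.2 with $x=q$ and $x^*=q^*$ shows that Eq. (10) is negative unless $q=q^*$. This proves uniqueness. The shares move along $e(q)-\|e(q)\|_1q$ with step $1/\|S^{(u+1)}\|_1$, which lies between positive multiples of $1/(u+2)$. Step 2 of Appendix A.2 now proves convergence.

Finally, let $l>\log\kappa_1$. The probability ratio of the margin interval $[-m-l,-m]$ tends to $e^l$ as $m\to\infty$. For large $m$, Theorem 3.1(b) gives a nonconvergent instance with margins in this interval. □

## B PROOFS ABOVE THE THRESHOLD

### B.1 A pair of examples that amplifies feedback

Choose $p_-<p_1<p_2<p_+$ with $p_2/p_1>\kappa_\gamma$, and let $m_j=\log\{p_j/(1-p_j)\}$. Define masses $\pi_j=\bar e/\{2(1-p_j)\}$, with $\bar e$ chosen so that $\pi_1+\pi_2=1$. Then $\bar e$ lies between $1-p_2$ and $1-p_1$. Taylor expansion gives

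$$\begin{aligned}\pi_j\phi(m_j+t)&=\tfrac{\bar e}2\{1-p_jt+O(t^2)\},\\ \pi_j\ell(m_j+t)&=\pi_j\ell(m_j)+\tfrac{\bar e}2\{-t+p_jt^2/2+O(|t|^3)\}.\end{aligned}\tag{11}$$

For an angle $\vartheta$, set

$$\alpha_1=p_1^{-1/2},\quad \alpha_2=-e^{\mathrm i\vartheta}p_2^{-1/2},\quad A=\tfrac12(\alpha_1+\alpha_2),\quad B=-\tfrac12(p_1\alpha_1+p_2\alpha_2).$$

We have $\sum_jp_j|\alpha_j|^2=2$ and

$$\Lambda:=\gamma A\overline B=\frac\gamma4\Big(\sqrt{p_2/p_1}\,e^{-\mathrm i\vartheta}+\sqrt{p_1/p_2}\,e^{\mathrm i\vartheta}-2\Big).\tag{12}$$

Equation (5) gives $\kappa_\gamma^{1/2}+\kappa_\gamma^{-1/2}=2+4/\gamma$. Hence $A,B>0$ and $\Lambda>1$ at $\vartheta=0$.

### B.2 Proof of Theorem 3.1(b)

The construction uses cyclic symmetry, as in the unstable economies of Scarf (1960). Fix a small $\vartheta\ne0$ such that $\Lambda=\Lambda_1+\mathrm i\Lambda_2$ has $\Lambda_1>1$ and $\Lambda_2\ne0$. Fix $\tau>0$ such that $c=-2A\tau/K$ satisfies

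$$0<|c|<\tfrac12\min\{1,\Lambda_1-1,|\Lambda_2|\}.$$

We then take $r>0$ small. All implicit constants are independent of $r$ and of the round.

**Step 1: define the instance.** Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle v,a\rangle=\operatorname{Re}(\bar va)$, and let $\omega=e^{2\pi\mathrm i/K}$. The heads are

$$w=(0,r^{-2})+r(v,v'),\qquad |v|^2+v'^2\le1.$$

Region $R$ has signed features $(\alpha_j\omega^R,r^2m_j)$ with masses $\pi_j$. Their margins are $m_j+r\langle v,\alpha_j\omega^R\rangle+O(r^3)$.

To move the equilibrium away from the initial shares, multiply both masses in region $K$ by $1-\tau r$. Give the remaining mass to $(0,r^2m_3)$, where $\phi(m_3)=\bar e$. For small $r$, every head has probabilities in $[p_-,p_+]$. By Eq. (11), its regional errors are

$$e_R=\bar e\,\{1+r\langle v,B\omega^R\rangle+O(r^2)\}.\tag{13}$$

**Step 2: reduce the loop to the plane.** Write $K\bar S_R=1+r\xi_R$, so that $\sum_R\xi_R=0$. Equations (4) and (13) show that $\xi$ is bounded uniformly over rounds. Thus $Kq_R=1+\gamma r\xi_R+O(r^2)$. Define

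$$Z=c+\frac{2\gamma A}K\sum_R\xi_R\omega^R.$$

Since $K\ge3$, we have $\sum_R\omega^R=\sum_R\omega^{2R}=0$. It follows that

$$\frac1K\sum_R\langle v,a\omega^R\rangle^2=\frac{|v|^2|a|^2}2,\qquad \frac2K\sum_R\langle v,B\omega^R\rangle\omega^R=v\overline B.$$

By Eq. (11) and the first identity, the fitting objective equals a term independent of the head plus

$$\bar e\,r^2\big\{\tfrac14|v|^2-\tfrac12\langle v,Z\rangle\big\}+O(r^3).$$

The leading quadratic is minimized over the unit disk at $\Pi(Z)=Z/\max\{1,|Z|\}$. By its strong convexity, every fitted head has $v=\Pi(Z)+O(\sqrt r)$. Equations (4) and (13), with the second identity, now give

$$Z_{u+1}=(1-\eta_u)Z_u+\eta_u\{\Lambda\Pi(Z_u)+c+\epsilon_u\},\qquad Z_0=c,\qquad \sup_u|\epsilon_u|=O(\sqrt r).\tag{14}$$

The sequence $Z_u$ is bounded. Also, $0<\eta_u<1$ and $\sum_u\eta_u=\infty$, because the errors are bounded above and away from zero.

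**Step 3: show that the iterates leave the disk.** Put $Z^*=-c/(\Lambda-1)$ and $d_0=|Z_0-Z^*|=|c\Lambda/(\Lambda-1)|>0$. While $|Z_u|\le1$,

$$|Z_{u+1}-Z^*|\ge\{1+\eta_u(\Lambda_1-1)\}\,|Z_u-Z^*|-\eta_u|\epsilon_u|.$$

For small $r$, induction shows that this distance grows by at least $\eta_u(\Lambda_1-1)d_0/2$ per round. Hence some iterate leaves the unit disk.

**Step 4: show that they rotate forever.** Take $r$ small enough that $|\epsilon_u|\le\frac14\min\{\Lambda_1-1,|\Lambda_2|\}$, and suppose $|Z_u|\ge1$. The component of $Z_{u+1}$ along $Z_u/|Z_u|$ is at least

$$1-\eta_u+\eta_u(\Lambda_1-|c|-|\epsilon_u|)\ge1.$$

The iterates therefore never reenter the open disk. The component along $\mathrm iZ_u/|Z_u|$ has the sign of $\Lambda_2$ and magnitude at least $\eta_u|\Lambda_2|/4$. Since $Z_u$ is bounded, its argument advances in a fixed direction, by at least a constant multiple of $\eta_u$ and by less than $\pi/2$. Thus $Z_u$ winds around the disk infinitely often and does not converge.

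The shares do not converge, because $Z$ is a continuous function of them. The heads do not converge, because $v=Z_u/|Z_u|+O(\sqrt r)$. □

**Failure of contraction.** Steps 1 and 2 apply to any $p_1<p_2$. With $\gamma=1$, $\vartheta=\pi$, and $\tau=0$, Eq. (12) gives $\Lambda<-1$. Undamped retraining, $x\leftarrow F(x)$, then acts as $Z\mapsto\Lambda\Pi(Z)+O(\sqrt r)$ and oscillates forever from $|Z|=1$. Thus $F$ can fail to be a contraction for every $\kappa>1$.

### B.3 Proof of Theorem 3.2(b)

We reduce from PURE-CIRCUIT. Each node of an instance is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes, subject to the following rules.

- NOT negates its input whenever that input is $0$ or $1$.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$, and both copy the input whenever the input is in $\{0,1\}$.

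This problem is PPAD-complete even when every node has in-degree and out-degree at most two (Deligkas et al., 2022, Corollary 2.3).

**Step 1: encode the gates.** For $n$ nodes, use heads $(v,1)$ with $v\in[-1,1]^n$. Give each node $k$ an affine function $y_k(v)$ of its gate's inputs $l,l'$:

$$\text{NOT: }-v_l,\qquad \text{NOR: }-v_l-v_{l'}-1,\qquad \text{PURIFY outputs: }2v_l+1\text{ and }2v_l-1.$$

We will force the fitted head to satisfy

$$y_k(v)\ge\tfrac12\ \Rightarrow\ v_k=1,\qquad y_k(v)\le-\tfrac12\ \Rightarrow\ v_k=-1.\tag{15}$$

Given $\tilde v$ with $\|\tilde v-v\|_\infty\le0.1$, assign node $k$ the value $1$ if $\tilde v_k\ge0.9$, the value $0$ if $\tilde v_k\le-0.9$, and $\bot$ otherwise. An input with value $1$ has $v_l\ge0.8$, and an input with value $0$ has $v_l\le-0.8$. Whenever a gate prescribes an output, the corresponding $y_k$ thus has the correct sign and magnitude at least $0.6$. Moreover, one of the two PURIFY functions always has magnitude at least $1$. Equation (15) therefore yields a solution of the circuit.

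**Step 2: define the data.** Take $\vartheta=0$ in Appendix B.1, and let $\beta_1=1$ and $\beta_2=-1$. For each node $k$ and sign $s=\pm1$, create a region with two pairs of examples, indexed by $j=1,2$:

$$\begin{array}{lll}\text{first pair:}&\text{mass }\pi_j/\Lambda,&\text{margin }m_j+sr\alpha_jv_k;\\[2pt] \text{second pair:}&\text{mass }\pi_j(1-1/\Lambda),&\text{margin }m_j+sr\tau\beta_jy_k(v).\end{array}$$

Each margin is linear in $(v,1)$ and uses at most three coordinates. The small constants $\tau,r\in(0,1)$ are chosen below. Implicit constants do not depend on $\tau$, $r$, or the circuit. For small $r$, every head satisfies the confidence bound. Equation (11) gives

$$e_{k,s}=\bar e\{1+sr\zeta_k+O(r^2)\},\qquad \zeta_k=\frac{v_k}{\gamma A}+c_0\tau y_k(v),\tag{16}$$

where $c_0=(1-1/\Lambda)(p_2-p_1)/2>0$.

**Step 3: derive the gate conditions.** Let $x$ be an $r^2$-equilibrium, and let $v$ be the head fitted at $x$. It minimizes $J=\sum_Rx_R^\gamma\mathbb E_R\ell$, where Eq. (16) gives

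$$x_{k,s}^\gamma=\bar e^{\,\gamma}\{1+\gamma sr\zeta_k+O(r^2)\}.$$

Hold these weights fixed and differentiate $J$. The first pairs of node $k$ contribute the following amount to $-\partial J/\partial v_k$:

$$\frac{\bar e^{1+\gamma}}{2\Lambda}\sum_{s,j}(1+\gamma sr\zeta_k)(1-srp_j\alpha_jv_k)\,sr\alpha_j+O(r^3)=\frac{2\bar e^{1+\gamma}r^2}{\Lambda}(\gamma A\zeta_k-v_k)+O(r^3).$$

By Eq. (16), the terms in $v_k$ cancel, leaving $\gamma A\zeta_k-v_k=\gamma Ac_0\tau y_k$.

The only other contributions come from the second pairs of the at most two nodes $l$ that read node $k$. Each of their regions contributes a bounded multiple of

$$\sum_j\{1-sr\tau p_j\beta_jy_l+O(r^2)\}\,r\tau\beta_j=O(r^2\tau^2+r^3),$$

because $\beta_1+\beta_2=0$. Altogether, for a constant $c_1>0$,

$$-\frac{\partial J}{\partial v_k}=r^2\big\{c_1\tau y_k(v)+O(\tau^2+r)\big\}.$$

Choose $\tau$ small and $r\le\tau^2$. Whenever $|y_k|\ge1/2$, this expression is nonzero and has the sign of $y_k$. Optimality over the box proves Eq. (15).

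**Step 4: decode the solution.** By Eq. (16),

$$\tilde v_k:=\frac{\gamma A\,(x_{k,+1}-x_{k,-1})}{2r\bar e}=v_k+O(\tau+r).$$

The error is below $0.1$ for small $\tau$. The reduction uses finitely many numerical constants, all independent of the circuit. Replace the masses, features, and decoding coefficient by rationals within $r^3$, preserving zero entries and total masses. The remainders above absorb these changes. This gives a polynomial-time reduction for any fixed rational $\delta\in(0,r^2]$. □

## C PROOFS WITHOUT A CONFIDENCE BOUND

### C.1 Proof of Theorem 4.1

Rare examples with large features can control a convex fit. Long and Servedio (2010) exploit a related sensitivity of convex losses. We use such examples to store $q$ in one block of the head and a function of $q$ in another.

**Step 1: choose target losses.** Fix $g_0>0$ below every value of $g$, and $G$ above every value. By the Weierstrass theorem, there is a polynomial map $H:\mathbb R^K\to\mathbb R^K$ with

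$$|g_0+G\phi(H_R(q))-g_R(q)|\le\delta/2\qquad\text{on }\Delta_K.$$

Write a head as $(v,y,t)\in\mathbb R^K\times\mathbb R^K\times\mathbb R$, and let $\mathbf b_R$ be the $R$th basis vector. For a large constant $N$, define

$$\Psi_R(v,y)=N\|v-\mathbf b_R\|^2+G\|y-H(v)\|^2.$$

Up to a constant, $\sum_Rq_R\Psi_R=N\|v-q\|^2+G\|y-H(v)\|^2$. Its unique minimizer is $(q,H(q))$. We work on $\mathcal D=\{\|v\|\le2,\ \|y\|\le Y\}$, where $Y=1+\max_{\Delta_K}\|H\|$.

**Step 2: approximate the targets by hinges.** Call a function on a compact convex set *realizable* if it is a uniform limit of functions of the form

$$\text{constant}+\sum_j[\text{affine function}]_+.$$

Realizable functions form a convex cone. By piecewise-linear interpolation, this cone contains every continuous convex function of one linear form. It therefore contains all affine functions and all positive semidefinite quadratics.

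Any polynomial becomes realizable after adding a large multiple of the squared norm. Indeed, polarization writes it as a finite sum of univariate polynomials in linear forms. Adding a multiple of each form's square makes each summand convex on the domain. A large multiple of the squared norm exceeds the sum of these added squares by a positive semidefinite quadratic.

Apply this fact to $-2G\,y'^\top H(v)$ on $\{\|v\|\le2,\|y'\|\le1\}$. Substitute $y'=\rho y$, with $0<\rho\le1/Y$, and divide by $\rho$. For a constant $C$ independent of $\rho$, the function

$$-2G\,y^\top H(v)+(C/\rho)\|v\|^2+C\rho\|y\|^2$$

is realizable on $\mathcal D$. Choose $\rho$ with $C\rho\le G/2$. The function $G\|y\|^2/2-G\ell(y_R)$ is realizable because $\ell''\le1/4$. So is $G\|H(v)\|^2+C'\|v\|^2$ for large $C'$. Adding these functions shows that $\Psi_R-G\ell(y_R)$ is realizable for large $N$. Fix such an $N$, and write the approximating hinge sums as

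$$\sum_j\big[c_{Rj}^\top(v,y)+d_{Rj}\big]_+.$$

**Step 3: define the data.** Let $L=\log(1/\varepsilon)$. Region $R$ contains the following signed features:

- each $-(c_{Rj},d_{Rj}/L)/\varepsilon$, and also $-(0,0,g_0)/\varepsilon$, with mass $\varepsilon^2$ apiece;
- $(0,\mathbf b_R,0)$, with mass $G\varepsilon$;
- $(0,0,1)$, with the remaining mass.

Write $t=L+s$. We have $0\le\varepsilon\ell(-m/\varepsilon)-[m]_+\le\varepsilon\log2$ for every $m$. Uniformly for bounded $s$, we also have $t/L\to1$ and $\ell(L+s)/\varepsilon\to e^{-s}$. After division by $\varepsilon$ and subtraction of a term independent of the head, the unpenalized objective therefore approximates

$$\Xi_q(v,y,s)=N\|v-q\|^2+G\|y-H(v)\|^2+e^{-s}+g_0s.$$

The error is uniform over $q$, $\mathcal D$, and bounded $s$. It can be made arbitrarily small by choosing the hinges first and then taking $\varepsilon$ small.

**Step 4: locate the fit.** Fix a small radius $\varrho\in(0,1)$. On the sphere of radius $\varrho$ around $(q,H(q),-\log g_0)$, the function $\Xi_q$ exceeds its value at the center. By compactness, the gap is bounded below uniformly in $q$. Make the approximation error smaller than one eighth of this gap. The actual objective is convex, so it attains its minimum, and all its minimizers lie inside the sphere.

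To include the penalty, multiply all features by a constant $k$. In the coordinates $w'=kw$, the penalty is $\lambda k^{-2}\|w'-kw_0\|^2$. For either choice of anchor, $kw_0$ can be held fixed as $k$ grows. For large $k$, the penalty divided by $\varepsilon$ is less than another eighth of the gap on all these balls. The penalized minimizer therefore lies in the same ball.

The examples of mass $\varepsilon^2$ contribute $O(\varepsilon^2)$ to the soft error. Hence

$$e_R(q)/\varepsilon=e^{-s}+G\phi(y_R)+O(\varepsilon).$$

For small $\varrho$ and $\varepsilon$, this is within $\delta/2$ of $g_0+G\phi(H_R(q))$. □

### C.2 Proof of Corollary 4.2

Apply Theorem 4.1 with a small accuracy $\delta'$. Since $\|g(q)\|_1=1$, Eq. (4) becomes

$$q^{(u+1)}=q^{(u)}+\eta_u\{g(q^{(u)})-q^{(u)}+O(\delta')\}.$$

The norm $\|e(q)\|_1$ lies between positive multiples of $\varepsilon$. Thus $\sup_u\eta_u=O(\varepsilon)$ and $\sum_u\eta_u=\infty$. The recursion is a perturbed Euler scheme for a Lipschitz field. By the discrete Grönwall inequality, its error over any stretch of duration at most $t_0$ is $O(\delta'+\varepsilon)$, with a constant depending only on $g$, $K$, and $t_0$.

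For $K\ge3$, choose a small circle in the simplex through the uniform shares. In a thin tube around the circle, define $g(q)$ as the nearest point of the circle plus a small fixed multiple of the unit tangent there. Extend $g$ by interpolating to the uniform shares outside a slightly larger tube. In the inner tube, the flow's distance from the circle decays as $e^{-t}$, and its angular speed is bounded below.

Apply the tracking bound to successive stretches, each long enough to halve this distance and complete a turn. By induction, each stretch starts within $2\delta$ of the circle. For small $\delta$, the shares therefore stay in the tube and complete infinitely many turns. □

### C.3 Proof of Proposition 4.3

For positive vectors $x,x'$, let $r_R=x_R/x_R'$, with extreme values $r_{\min}$ and $r_{\max}$. In Eq. (7), passing from $x'$ to $x$ multiplies the odds of error of an example in region $R$ by a factor in $[r_{\min}/r_R,\ r_{\max}/r_R]$. This interval contains $1$. The map $o\mapsto o/(1+o)$ is increasing and concave and vanishes at zero, so the soft error changes by a factor in the same interval. Soft errors equal to $0$ or $1$ do not change. Averaging gives

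$$\frac{r_{\min}}{r_R}F_R(x')\le F_R(x)\le\frac{r_{\max}}{r_R}F_R(x').\tag{17}$$

In particular, $F$ is continuous. The coordinatewise map $x\mapsto\max\{F(x),c\}$ has a fixed point $x^*$ in $[c,1]^K$. If $F_R(x^*)<c$, then $x_R^*=c$ is a smallest coordinate. Equation (17) with $x'=\mathbf 1$ would then give $F_R(x^*)\ge F_R(\mathbf 1)\ge c$, a contradiction. Thus $x^*$ is an equilibrium.

Now take $r_R=S_R^{(u)}/x_R^*\ge1$. By Eq. (17), the next value of $r_R$ lies between $r_R+r_{\min}/r_R$ and $r_R+r_{\max}/r_R$. For any $a$,

$$r_R+a/r_R-(a+1)=(r_R-a)(1-1/r_R).$$

Taking $a=r_{\min}$ and $a=r_{\max}$ shows that the next value lies in $[r_{\min}+1,\ r_{\max}+1]$. The initial ratios lie in $[1,1/c]$, so induction proves the stated bounds.

The same induction, with a different initial upper bound, shows that $S^{(u)}/u$ converges to any given equilibrium. The equilibrium is therefore unique. □
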